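\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbbm{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\*#1{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks

\title{Efficient NTK with a Nearly Optimal Number of Trainable Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ailon and Shit proposed to lower the cost of neural tangent kernel (NTK) guarantees by writing the hidden layer of a ReLU network as $\*A\*B\*C$, with $\*A$ and $\*C$ random and only $\*B$ trained. For $n$ inputs and least NTK eigenvalue $\lambda$, their convergence theorem uses about $n^4/\lambda^3$ trainable parameters, width $n^6/\lambda^4$ and $n^2/\lambda^2$ iterations. For the same network, initialization and algorithm, and for arbitrary data, we reduce these to $n/\lambda^3$, $n^2/\lambda^4$ and $n/\lambda$, up to logarithmic factors. We also show that for $\lambda\ge 1/n$ the count $n/\lambda^3$ is optimal up to logarithmic factors, if gradient descent is to converge at the NTK rate while satisfying the usual descent inequality. The upper bound comes from controlling the tangent kernel in relative error, through a noise stability property of ReLU gradient features.
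\end{abstract}

\section{Introduction}
The neural tangent kernel \cite{jacot} explains why gradient descent fits arbitrary labels on a very wide network: the parameters move little, so the network behaves like a linear model. Making this quantitative is expensive. For a two-layer ReLU network on $n$ points of $\R^d$, Du et al.\ \cite{du} need a width of order $n^6/\lambda^4$, where $\lambda$ is the least eigenvalue of the NTK matrix, and every neuron carries $d$ trainable weights.

Ailon and Shit \cite{AS} attack this cost by factorizing the hidden layer as $\*W=\*A\*B\*C$. The outer factors are frozen Johnson--Lindenstrauss (JL) matrices and the small core $\*B$ is trained. This removes the factor $d$, but their core still has about $n^4/\lambda^3$ entries, while there are only $n$ labels to fit.

We determine how large the core has to be. Our main result, Theorem~\ref{thm:main}, shows that $\tilde O(n/\lambda^3)$ entries suffice. It also lowers the width by a factor of about $n^4$, allows learning rate $1/(2n)$, and makes the dependence on the failure probability polylogarithmic. Theorem~\ref{thm:lower} shows that for $\lambda\ge 1/n$ its conclusion can fail when the core is smaller by a polylogarithmic factor. Table~\ref{tab} compares these bounds with earlier ones.

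The analyses in \cite{du,AS} make the change of the kernel smaller than $\lambda$ in spectral norm. Since the kernel can have norm of order $n$, very few activations are then allowed to change. We ask only that the kernel change by a small \emph{fraction} of itself in each direction. This turns out to tolerate a movement of about $\lambda$ in every neuron, where \cite{AS} tolerates $\lambda/n^2$. The factorization then becomes an advantage, because the small core lets us prove the estimate simultaneously for all $\*B$ near the initialization.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Initialization & Result & Trainable parameters & Width & Iterations\\
\midrule
Standard Gaussian & dense \cite{du} & $n^6d/\lambda^4$ & $n^6/\lambda^4$ & $n^2/\lambda^2$\\
 & dense \cite{SY} & $n^4d/\lambda^4$ & $n^4/\lambda^4$ & $n^2/\lambda^2$\\
 & dense \cite{OS} & $n^4d/\lambda^4$ & $n^4/\lambda^4$ & $n/\lambda$\\
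 & factorized \cite{AS} & $n^4/\lambda^3$ & $n^6/\lambda^4$ & $n^2/\lambda^2$\\
 & \textbf{Theorem~\ref{thm:main}} & $n/\lambda^3$ & $n^2/\lambda^4$ & $n/\lambda$\\
\midrule
Zero output, rescaled & dense \cite{MOSW} & $n^2d/\lambda^2$ & $n^2/\lambda^2$ & $n^2/\lambda^2$\\
 & \textbf{Proposition~\ref{prop:lazy}} & $n$ & $n/\lambda$ & $n/\lambda$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for training the hidden layer with squared loss and bounded labels, without logarithmic factors. In the factorized results $\lambda$ refers to the projected inputs. Section~\ref{sec:input} relates it to the original ones.}
\label{tab}
\end{table}

\section{Related Work}
For dense networks with Gaussian initialization and arbitrary data, Song and Yang \cite{SY} reduced the width of \cite{du} to $\tilde O(n^4/\lambda^4)$. Oymak and Soltanolkotabi \cite{OS} obtained $n\|\*X\|^6/\lambda^4$, where $\*X$ is the data matrix, with a learning rate of order $\|\*X\|^{-2}$. We borrow from them the idea of charging the length of the gradient path to the decrease of the residual. Song and Yang ask whether a parameter count nearly linear in $n$ suffices, up to factors depending on $\lambda$. Our theorem answers the analogous question for the factorized network. Munteanu et al.\ \cite{MOSW} reach width $n^2/\lambda^2$ by rescaling the network and coupling the neurons so that the initial output is zero.

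Nearly linear counts are known in other settings, such as random inputs \cite{daniely,BAM}, or the convex problem of training the output layer, which is governed by a different kernel \cite{OS}. The label complexity $y^T\*H^{-1}y$ that appears in our theorem is due to Arora et al.\ \cite{arora}.

Training in a frozen random subspace was studied empirically by Li et al.\ \cite{li}. Later work \cite{larsen,cheng} analyzes when such a subspace meets a set of low loss, which is a different question from the convergence of gradient descent. In Section~\ref{sec:input} we use the bound $\Delta/\sqrt{\log n}$ on the least NTK eigenvalue of $\Delta$-separated points. It is due to Song \cite{song26} (see also \cite{BRS}), and we repeat the short argument.

\section{Preliminary}
Matrices are bold capitals and vectors are columns. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(x)=\max\{x,0\}$. The symbol $\lesssim$ hides absolute constants, and $K$ and $c$ denote sufficiently large and sufficiently small absolute constants. The symbol $\tilde O$ hides powers of $\log(n/(\lambda\delta))$, where $\delta\in(0,1/2)$ is the failure probability.

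The data are unit vectors $x_1,\dots,x_n\in\R^d$, $n\ge2$, with labels $y\in\R^n$. The network is that of \cite[Section 5]{AS}. Draw independently
\begin{itemize}
\item $\*A\in\R^{m\times k}$ and $\*C\in\R^{\ell\times d}$, with i.i.d.\ centered Gaussian entries of variance $1/k$ and $1/\ell$;
\item $\*B(0)\in\R^{k\times\ell}$ with i.i.d.\ standard Gaussian entries, and $v$ uniform in $\{-1,1\}^m$.
\end{itemize}
Write $z_i=\*Cx_i$, and write the $r$th row of $\*A$ as $g_r^T/\sqrt k$. The outputs and the loss are
\[
u_i(\*B)=\frac1{\sqrt m}\sum_{r\le m}v_r\,\sigma\Big(\frac{g_r^T\*Bz_i}{\sqrt k}\Big),\qquad \Phi(\*B)=\frac12\|u(\*B)-y\|^2 .
\]
Only the $k\ell$ entries of $\*B$ are trained, by $\*B(t+1)=\*B(t)-\eta\nabla\Phi(\*B(t))$ with the convention $\sigma'(0)=1$. We put $u(t)=u(\*B(t))$.

We use the following standard facts \cite{vershynin,DS}. Each of the first three holds with probability at least $1-2e^{-t}$.
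\begin{description}
\item[(F1)] A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+\sqrt{2t}$. If $p\ge q$, its least singular value is at least $\sqrt p-\sqrt q-\sqrt{2t}$.
\item[(F2)] The average of $m$ i.i.d.\ variables in $[0,b]$ with mean $\mu$ is within $O(\sqrt{b\mu t/m}+bt/m)$ of $\mu$. In particular it is $O(\mu+bt/m)$.
\item[(F3)] For fixed $\xi\in\R^m$ we have $|\ip v\xi|\le\sqrt{2t}\,\|\xi\|$.
\item[(F4)] For fixed $\xi_1,\dots,\xi_q\in\R^p$, the vector $(\ind{\ip w{\xi_j}\ge0})_{j\le q}$ takes at most $(q+1)^p$ values as $w$ varies.
\item[(F5)] A subset of a unit ball in a $p$-dimensional normed space contains an $\omega$-net of size at most $(1+2/\omega)^p$. On the unit sphere of an inner product space, a seminorm is at most twice its maximum over a $\frac12$-net, and the absolute value of a quadratic form is at most twice its maximum over a $\frac14$-net.
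\end{description}

\subsection{Neural Tangent Kernel}
For $a\in\R^n$ and $w\in\R^\ell$ let
\[
f_a(w)=\sum_{i\le n}a_i\ind{\ip w{z_i}\ge0}\,z_i .
\]
This function is linear in $a$ and invariant under positive scaling of $w$. The NTK matrix $\*H$ of the projected inputs is defined by $a^T\*Ha=\E\|f_a(w)\|^2$ with $w\sim\cN(0,\*I_\ell)$. We set $\lambda=\lambda_{\min}(\*H)$, and we write $\lambda_0$ for the corresponding eigenvalue of the original inputs $x_i$.

Two standard Gaussians with correlation $s$ are both nonnegative with probability $\frac14+\frac{\arcsin s}{2\pi}=\sum_{q\ge0}c_qs^q$. Here $c_0=\frac14$, the other even coefficients vanish, and $c_q=\Theta(q^{-3/2})$ for odd $q$. If $s_{ij}$ is the cosine of the angle between $z_i$ and $z_j$, then
\begin{equation}\label{eq:series}
\*H=\sum_{q\ge0}c_q\*G_q,\qquad (\*G_q)_{ij}=\ip{z_i}{z_j}\,s_{ij}^q,\qquad \*G_q\succeq0 .
\end{equation}
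The Jacobian $\*J(\*B):\R^{k\times\ell}\to\R^n$ of the network is given by
\begin{equation}\label{eq:jac}
\*J(\*B)^Ta=\frac1{\sqrt{mk}}\sum_{r\le m}v_r\,g_r\,f_a(\*B^Tg_r)^T .
\end{equation}
It is invariant under positive scaling of $\*B$, and $\nabla\Phi(\*B)=\*J(\*B)^T(u(\*B)-y)$.

The result we improve is the following. In it $\ell=O(\log(n/\delta))$, and $\lambda'$ is the least nonzero eigenvalue of $\E_{\*B(0)}[\*J(\*B(0))\*J(\*B(0))^T]$.

\begin{theorem}[{\cite[Theorem 5.1 and Claim 5.1]{AS}}]
Let $m=\Omega(n^6/(\lambda'^4\delta^7))$, $k=\tilde\Theta(m\lambda'\delta/n^2)$ and $\eta=O(\lambda'\delta^4/n^2)$. With probability at least $1-\delta$, all $t\ge0$ satisfy $\|u(t)-y\|^2\le(1-\eta\lambda'/2)^t\|u(0)-y\|^2$.
\end{theorem}

By \eqref{eq:jac}, the matrix defining $\lambda'$ has mean exactly $\*H$ over $\*A$ and $v$. Its least eigenvalue therefore has expectation at most $\lambda$, so nothing is lost by working with $\lambda$. We treat the factor $\*C$ first, then the factor $\*A$, and finally the lower bound.

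\section{Reducing Input Dimension}\label{sec:input}
The eigenvalues in \cite{AS} are those of the projected data, and projection can destroy them. The inputs $\pm e_1,\dots,\pm e_d$ have $\lambda_0=1/2$. If $\ell<d$, take $h\ne0$ with $\*Ch=0$ and give $\pm e_j$ the coefficient $\pm h_j$. Then $f_a=\*Ch=0$ almost everywhere, so $\lambda=0$. We show that nearly antipodal inputs are the only obstacle.

\begin{lemma}\label{lem:sep}
If $\frac12\le\|z_i\|\le2$ for all $i$, then $\lambda\le2$, $\|\*H\|\le2n$, and $\angle(z_i,z_j)\ge\lambda/2$ for $i\ne j$.
\end{lemma}
\begin{proof}
The first two claims follow from $\*H_{ii}=\|z_i\|^2/2\le2$. For the third we may assume $\alpha=\angle(z_i,z_j)\le1$. The vector $a=e_i/\|z_i\|-e_j/\|z_j\|$ has $\|a\|^2\ge\frac12$. Hence $\lambda/2\le a^T\*Ha=1-(1-\alpha/\pi)\cos\alpha\le\alpha^2/2+\alpha/\pi\le\alpha$.
\end{proof}

\begin{theorem}\label{thm:jl}
Let $\ell\ge K\log(n/\delta)$ and $\Delta=\min_{i\ne j}\sin\angle(x_i,x_j)$. With probability at least $1-\delta$, every $x$ in the span of two inputs satisfies $\frac12\|x\|\le\|\*Cx\|\le2\|x\|$, and $\lambda\gtrsim\Delta/\sqrt{\log n}$.
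\end{theorem}
\begin{proof}
The first claim is (F1) for at most $n^2$ Gaussian matrices with $\ell$ rows and at most two columns. It gives $\sin\angle(z_i,z_j)=\operatorname{dist}(z_i,\R z_j)/\|z_i\|\ge\Delta/4$, so $|s_{ij}|\le e^{-\Delta^2/32}$ for $i\neq j$. Assume $\Delta>0$. For $q\ge q_0=32\Delta^{-2}\log(2n)$, the matrix $(s_{ij}^{q+1})$ has unit diagonal and other entries at most $1/(2n)$ in absolute value. Thus $\*G_q\succeq\*I/8$, and \eqref{eq:series} gives $\lambda\ge\frac18\sum_{q\ge q_0}c_q\gtrsim q_0^{-1/2}$.
\end{proof}

Lemma~\ref{lem:sep}, applied to the $x_i$, shows that their angles are at least $\lambda_0/2$. So $\lambda\gtrsim\lambda_0/\sqrt{\log n}$ whenever, say, all $\ip{x_i}{x_j}\ge-\frac12$. For arbitrary inputs the same bound holds after adding a bias, since the map $x\mapsto(x,1)/\sqrt2$ turns an angle $\alpha$ into one whose sine is at least $\sin(\alpha/2)$. In both cases our bounds in Table~\ref{tab} hold with the eigenvalue $\lambda_0$ of the original dense network.

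\section{Reducing Effective Network Width}\label{sec:width}
In this section $\*C$ is fixed, with $\frac12\le\|z_i\|\le2$ and $\lambda>0$. Nothing else is assumed about the data. Put
\[
L=\ell+\log\frac{2mn}{\lambda\delta},\qquad N=n+y^T\*H^{-1}y ,
\]
and assume
\begin{equation}\label{eq:size}
k\ge KL^{16}\,\frac{N}{\lambda^2},\qquad m\ge KL^7\,\frac{nk}{\lambda}.
\end{equation}
In particular $L\ge2$ and $n+L\le k\le m$. We also set
\[
\cS=\{a:a^T\*Ha=1\},\qquad b=\frac{4n}\lambda,\qquad \gamma=\frac1{88L},\qquad \varepsilon=\frac{c\lambda}{L^6},
\]
where $c$ is chosen first and the constant in \eqref{eq:size} afterwards. Every $a\in\cS$ satisfies $\|a\|^2\le1/\lambda$, and so $\|f_a(w)\|^2\le b$ for all $w$. Nets of $\cS$ are taken in the norm $\sqrt{a^T\*Ha}$.

The first lemma says that every $f_a$ is stable, relative to its own size, under noise of magnitude slightly below $\lambda$. Its proof starts from the usual expansion of Gaussian noise stability by degree \cite{odonnell}.

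\begin{lemma}\label{lem:noise}
Let $w,\zeta\sim\cN(0,\*I_\ell)$ be independent. For $a\in\cS$ and $0<\tau\le\lambda/L$,
\[
\E\|f_a(w+\tau\zeta)-f_a(w)\|^2\lesssim\tau/\lambda .
\]
\end{lemma}
\begin{proof}
The correlation of $\ip w{z_i}$ and $\ip{w+\tau\zeta}{z_j}$ is $s_{ij}/\sqrt{1+\tau^2}$. The left side therefore equals
\[
2\sum_{q\ge1}c_q\big(1-(1+\tau^2)^{-q/2}\big)\,a^T\*G_qa\ \le\ 2\sum_{q\ge1}c_q\min\{1,q\tau^2\}\,a^T\*G_qa .
\]
Let $q_0=32\lambda^{-2}\log n$. Since $\sum_qc_q\,a^T\*G_qa=1$ and all terms are nonnegative, the degrees $q<q_0$ contribute at most $2q_0\tau^2\le64\tau/\lambda$.

For the other degrees, fix $i$. By Lemma~\ref{lem:sep}, at most one $z_j$ makes an angle less than $\lambda/4$ with $-z_i$. Every other $j\ne i$ has $|s_{ij}|\le\cos(\lambda/4)\le e^{-\lambda^2/32}$. So for $q\ge q_0$ each row of $\*G_q$ has absolute sum at most $4(2+n\cdot\frac1n)=12$, and $a^T\*G_qa\le12/\lambda$. It remains to note that $\sum_{q\ge1}q^{-3/2}\min\{1,q\tau^2\}\lesssim\tau$.
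\end{proof}

A change of $\*B$ does not perturb a neuron by independent noise. The next lemma reduces to that case by comparing both positions of the neuron with a common noisy point. Fix $\*O\in\R^{k\times\ell}$ with orthonormal columns, and let $\cM=\{\*M:\|\*M-\*O\|\le\varepsilon\}$.

\begin{lemma}\label{lem:move}
For $\*M\in\cM$, $a\in\cS$ and $g\sim\cN(0,\*I_k)$,
\[
\E\|f_a(\*M^Tg)-f_a(\*O^Tg)\|^2\lesssim\frac{\varepsilon\sqrt L}\lambda+\frac bm .
\]
\end{lemma}
\begin{proof}
Let $\tau=3\varepsilon\sqrt L\le\lambda/L$ and $\psi(x)=\E_\zeta\|f_a(x+\tau\zeta)-f_a(x)\|^2$. Suppose $\|x-x'\|\le\tau$. The minimum of the densities of $\cN(x,\tau^2\*I)$ and $\cN(x',\tau^2\*I)$ then has integral at least $\frac12$. Integrating
\[
\|f_a(x)-f_a(x')\|^2\le2\|f_a(x)-f_a(x'')\|^2+2\|f_a(x')-f_a(x'')\|^2
\]
over $x''$ against this minimum gives $\|f_a(x)-f_a(x')\|^2\le4\psi(x)+4\psi(x')$.

The matrix $\*M-\*O$ has rank at most $\ell$. By (F1), $\|(\*M-\*O)^Tg\|\le\varepsilon(\sqrt\ell+\sqrt{2L})\le\tau$ except with probability $2e^{-L}\le2/m$. The expectation in the lemma is thus at most
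\[
4\,\E\psi(\*O^Tg)+4\,\E\psi(\*M^Tg)+8b/m .
\]
The first term is $O(\tau/\lambda)$ by Lemma~\ref{lem:noise}. The covariance of $\*M^Tg$ lies between $(1-\varepsilon)^2\*I$ and $(1+\varepsilon)^2\*I$. Its density is therefore at most $(\frac{1+\varepsilon}{1-\varepsilon})^\ell=O(1)$ times that of $\cN(0,(1+\varepsilon)^2\*I)$. By the scale invariance of $f_a$ and Lemma~\ref{lem:noise} with $\tau/(1+\varepsilon)$, the second term is $O(\tau/\lambda)$ too.
\end{proof}

We now pass to finitely many neurons and to all $\*M$ at once. Write $\varphi_r(\*M,a)=f_a(\*M^Tg_r)-f_a(\*O^Tg_r)$ and
\[
\nu=\frac{\varepsilon\sqrt L}\lambda+\frac{bkL^2}m\ \le\ \frac{c+4/K}{L^5}.
\]

\begin{lemma}\label{lem:unif}
With probability at least $1-\delta/4$, all $\*M\in\cM$ and $a\in\cS$ satisfy
\begin{gather}
\frac1m\sum_r\|\varphi_r(\*M,a)\|^2\lesssim\nu,\label{eq:emp}\\
\|(\*J(\*M)-\*J(\*O))^Ta\|_F\le\gamma/2 .\label{eq:drift}
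\end{gather}
\end{lemma}
\begin{proof}
Let $\omega=1/(nm^2)$. Take an $\omega$-net of $\cM$ in spectral norm and a $\frac12$-net of $\cS$. By (F5) there are $e^{O(kL^2)}$ pairs $(\*M',a)$ of net points. For such a pair, let $\mathcal E_r$ be the event that $|g_r^T\*M'z_i|\le\omega\|g_r\|\|z_i\|$ for some $i$. We have $\|\*M'z_i\|\ge\|z_i\|/2$, and a coordinate of a random unit vector in $\R^k$ has density $O(\sqrt k)$. So $\Pr(\mathcal E_r)\lesssim n\omega\sqrt k\le1/m$.

Outside $\mathcal E_r$, all $\*M$ with $\|\*M-\*M'\|\le\omega$ give neuron $r$ the same activations. For all these $\*M$,
\[
\|\varphi_r(\*M,a)\|^2\le\|\varphi_r(\*M',a)\|^2+4b\,\ind{\mathcal E_r}.
\]
The right sides are i.i.d., lie in $[0,8b]$, and have mean $O(\nu)$ by Lemma~\ref{lem:move}. Applying (F2) with $t=O(kL^2)$ and a union bound proves \eqref{eq:emp} for all $\*M$ and all $a$ in the net. For fixed $\*M$, the square root of the left side of \eqref{eq:emp} is a seminorm in $a$, so (F5) extends the bound to $\cS$.

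Next we use a restricted norm bound for $\*A$, in the spirit of \cite[Claim 5.1]{AS}. By (F1) with $t=O(|T|L)$ and a union bound, every $T\subseteq[m]$ satisfies $\|\sum_{r\in T}g_rg_r^T\|\lesssim k+|T|L$. Put $h_r=\|\varphi_r(\*M,a)\|^2\in[0,4b]$. Then
\[
\Big\|\sum_rh_rg_rg_r^T\Big\|\le\int_0^{4b}\Big\|\sum_{r:h_r>s}g_rg_r^T\Big\|\,ds\lesssim bk+L\sum_rh_r\lesssim Lm\nu .
\]

Fix vectors $g_r$ with these properties, so that only $v$ is random. For $\*U\in\R^{k\times\ell}$ with $\|\*U\|_F=1$, formula \eqref{eq:jac} gives $\ip{\*U}{(\*J(\*M)-\*J(\*O))^Ta}=\ip v\xi$, where $\xi_r=g_r^T\*U\varphi_r(\*M,a)/\sqrt{mk}$. Moreover
\[
\|\xi\|^2\le\frac1{mk}\sum_rh_r\|\*U^Tg_r\|^2\le\frac1{mk}\Big\|\sum_rh_rg_rg_r^T\Big\|\lesssim\frac{L\nu}k .
\]
The vector $\xi$ depends on $\*M$ only through the $mn$ indicators $\ind{g_r^T\*Mz_i\ge0}$. By (F4) these take at most $(mn+1)^{k\ell}$ values. Together with $\frac12$-nets for $a$ and $\*U$, this leaves $e^{O(kL^2)}$ vectors $\xi$. By (F3) with $t=O(kL^2)$, and then (F5) in $\*U$ and in $a$,
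\[
\sup_{\*M\in\cM,\,a\in\cS}\|(\*J(\*M)-\*J(\*O))^Ta\|_F^2\lesssim L^3\nu\le\frac{c+4/K}{L^2}.
\]
This proves \eqref{eq:drift} for small $c$ and large $K$. Since $L\ge\log(1/\delta)$, the constants in $t$ can be chosen so that each of the three union bounds fails with probability at most $\delta/12$.
\end{proof}

It remains to understand the Jacobian at the center of $\cM$.

\begin{lemma}\label{lem:center}
Let $w_r=\*O^Tg_r$. With probability at least $1-\delta/4$, all $a\in\cS$ satisfy
\begin{equation}\label{eq:center}
\Big|\frac1m\sum_r\|f_a(w_r)\|^2-1\Big|\le\frac\gamma8\qquad\text{and}\qquad\Big|\,\|\*J(\*O)^Ta\|_F-1\Big|\le\frac\gamma2 .
\end{equation}
\end{lemma}
\begin{proof}
The $w_r$ are standard Gaussian. By (F2) on a $\frac14$-net of $\cS$, the first deviation is $O(\sqrt{b(n+L)/m})\le\gamma/8$.

Complete $\*O$ to an orthogonal matrix $[\*O,\*O_\perp]$. Let $\*F_a\in\R^{m\times\ell}$ have rows $v_rf_a(w_r)^T/\sqrt m$, and let $\*Y\in\R^{(k-\ell)\times m}$ have columns $\*O_\perp^Tg_r$. Then $\*O_\perp^T(\*J(\*O)^Ta)=\*Y\*F_a/\sqrt k$. All columns of all the matrices $\*F_a$ lie in the span of the $n$ vectors $(v_r\ind{\ip{w_r}{z_i}\ge0})_{r\le m}$, and $\*Y$ is a standard Gaussian matrix independent of this span. By (F1), simultaneously for all $a$,
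\begin{equation}\label{eq:embed}
\|\*O_\perp^T(\*J(\*O)^Ta)\|_F=\Big(1\pm O\big(\sqrt{(n+L)/k}\big)\Big)\|\*F_a\|_F .
\end{equation}
For $a\in\cS$ this is within $\gamma/4$ of $1$.

The other component is $\*O^T(\*J(\*O)^Ta)=k^{-1/2}\sum_ia_i\chi_iz_i^T$, where $\chi_i=m^{-1/2}\sum_rv_r\ind{\ip{w_r}{z_i}\ge0}w_r$. Each coordinate of $\chi_i$ is a normalized sum of independent symmetric variables, each dominated in absolute value by a standard Gaussian. It is therefore $1$-subgaussian, and a union bound gives $\max_i\|\chi_i\|^2\lesssim\ell L$. Hence this component has norm $O(L\sqrt{n/(\lambda k)})\le\gamma/4$. As before, each of the three events can be given failure probability $\delta/12$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume $\frac12\le\|z_i\|\le2$, $\lambda>0$ and \eqref{eq:size}. With probability at least $1-\delta$ over $\*A$, $\*B(0)$ and $v$, for every $0<\eta\le1/\|\*H\|$ and all $t\ge0$,
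\begin{gather}
\|u(t)-y\|^2\le\Big(1-\frac{\eta\lambda}2\Big)^t\|u(0)-y\|^2,\label{eq:rate}\\
\Phi(\*B(t+1))\le\Phi(\*B(t))-\frac\eta4\|\nabla\Phi(\*B(t))\|_F^2 .\label{eq:descent}
\end{gather}
In particular, if $|y_i|=O(1)$ and $\ell=\Theta(\log(n/\delta))$, one can take
\[
k\ell=\tilde O(n/\lambda^3),\qquad m=\tilde O(n^2/\lambda^4),\qquad \eta=1/(2n).
\]
\end{theorem}

\begin{proof}
The last statement follows from $N\lesssim n/\lambda$ and $\|\*H\|\le2n$. We prove the rest.

\emph{Initialization.} Let $\*M_0=\*B(0)/\sqrt k$, and let $\*O$ be the factor with orthonormal columns in its polar decomposition. By (F1), with probability at least $1-\delta/4$ we have $\|\*M_0-\*O\|=O(\sqrt{L/k})\le\varepsilon/2$. Condition on such a $\*B(0)$ and apply Lemmas~\ref{lem:unif} and~\ref{lem:center} to this $\*O$.

For $a\in\cS$ we have $\ip a{u(0)}=m^{-1/2}\sum_rv_r\ip{\*M_0^Tg_r}{f_a(\*M_0^Tg_r)}$. With probability at least $1-\delta/8$, (F1) gives $\max_r\|\*M_0^Tg_r\|^2\lesssim L$. Also $\frac1m\sum_r\|f_a(\*M_0^Tg_r)\|^2\lesssim1$, by \eqref{eq:emp} and the first part of \eqref{eq:center}. These bounds do not involve $v$. We may thus apply (F3) for the $n$ vectors $a=\*H^{-1/2}e_j$, which gives $\|\*H^{-1/2}u(0)\|^2\lesssim nL^2$ except with probability $\delta/8$. Hence
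\[
D:=\|\*H^{-1/2}(u(0)-y)\|\lesssim L\sqrt N .
\]
The total failure probability is at most $\delta$, and the remaining argument is deterministic. We may assume $D>0$.

Let $\mathcal B$ be the Frobenius ball of radius $22LD$ about $\*B(0)$. By \eqref{eq:size}, $22LD/\sqrt k\le\varepsilon/2$, so $\*B/\sqrt k\in\cM$ for all $\*B\in\mathcal B$. By \eqref{eq:center}, the $n$ singular values of $\*H^{-1/2}\*J(\*O)$ are within $\gamma/2$ of $1$. Replacing them by $1$ gives a map $\*Q$ with $\*Q\*Q^T=\*I_n$, and \eqref{eq:drift} yields
\begin{equation}\label{eq:rel}
\|\*H^{-1/2}\*J(\*B)-\*Q\|\le\gamma\qquad\text{for all }\*B\in\mathcal B .
\end{equation}

\emph{One step.} Write $\rho_t=u(t)-y$, $p_t=\*H^{1/2}\rho_t$ and $q_t=\*H^{-1/2}\rho_t$. If $\*B(t)\in\mathcal B$, then
\begin{equation}\label{eq:grad}
\|\nabla\Phi(\*B(t))\|_F\le(1+\gamma)\|p_t\| .
\end{equation}
Suppose that $\*B(t+1)\in\mathcal B$ as well, and let $\bar{\*J}$ be the average of $\*J$ over the segment between the two iterates. The identity $\sigma(x')-\sigma(x)=(x'-x)\int_0^1\ind{x+s(x'-x)\ge0}\,ds$ gives
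\[
\rho_{t+1}=\rho_t-\eta\,\bar{\*J}\,\*J(\*B(t))^T\rho_t=\rho_t-\eta\,\*H^{1/2}(\*I+\*E_t)\,p_t ,
\]
where $\|\*E_t\|\le2\gamma+\gamma^2\le3\gamma$ by \eqref{eq:rel}. Expanding the square and using $\eta\|\*H\|\le1$,
\[
\|\rho_{t+1}\|^2\le\|\rho_t\|^2-\eta\big(2(1-3\gamma)-(1+3\gamma)^2\big)\|p_t\|^2 .
\]
Also $q_{t+1}=(\*I-\eta\*H)q_t-\eta\*E_tp_t$. Since $\gamma\le1/176$, we obtain
\begin{equation}\label{eq:step}
\|\rho_{t+1}\|^2\le\|\rho_t\|^2-\tfrac34\eta\|p_t\|^2,\qquad\|q_{t+1}\|\le\|q_t\|+3\gamma\eta\|p_t\| .
\end{equation}

\emph{Induction.} Suppose that for every $j<t$ we have $\|q_j\|\le2D$ and $\*B(j+1)\in\mathcal B$, so that \eqref{eq:step} holds at step $j$. We prove the same for $j=t$. If some $\rho_j$ vanishes, the iteration is stationary from then on, so assume that none does.

For $j<t$ we have $\|p_j\|\ge\sqrt\lambda\|\rho_j\|$ and $\|\rho_j\|^2=\ip{p_j}{q_j}\le2D\|p_j\|$. Thus $\|p_j\|/\|\rho_j\|\ge\frac12(\sqrt\lambda+\|\rho_j\|/(2D))$, and \eqref{eq:step} gives
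\[
\eta\|p_j\|\le\frac83\big(\|\rho_j\|-\|\rho_{j+1}\|\big)\frac{\|\rho_j\|}{\|p_j\|}\le\frac{16}3\int_{\|\rho_{j+1}\|}^{\|\rho_j\|}\frac{ds}{\sqrt\lambda+s/(2D)} .
\]
Summing, and using $\|\rho_0\|\le\sqrt{2n}\,D$,
\[
\sum_{j<t}\eta\|p_j\|\le\frac{32}3D\log\Big(1+\frac{\|\rho_0\|}{2D\sqrt\lambda}\Big)\le11LD .
\]
The second part of \eqref{eq:step} now gives $\|q_t\|\le D+33\gamma LD\le2D$. Hence $\eta\|p_t\|=\|\eta\*Hq_t\|\le2D$, and by \eqref{eq:grad}
\[
\|\*B(t+1)-\*B(0)\|_F\le(1+\gamma)(11L+2)D\le22LD .
\]
This completes the induction, so \eqref{eq:step} holds for all $t$. It implies \eqref{eq:rate} because $\|p_t\|^2\ge\lambda\|\rho_t\|^2$, and \eqref{eq:descent} because of \eqref{eq:grad}.
\end{proof}

The bound adapts to the labels. If $y^T\*H^{-1}y=O(n)$, then $\tilde O(n/\lambda^2)$ parameters and width $\tilde O(n^2/\lambda^3)$ suffice.

\paragraph{Running Time:} The inputs are projected once, in time $O(nd\ell)$. An iteration costs $O(mk\ell+mn\ell)=O(mk\ell)$, and $O(\frac n\lambda\log\frac1{\epsilon_0})$ iterations multiply the loss by at most $\epsilon_0$. For bounded labels the total is $\tilde O(nd+n^4\lambda^{-8}\log\frac1{\epsilon_0})$. For fixed $\delta$, the parameters of \cite{AS} give $n^{12}\lambda^{-9}$ in place of $n^4\lambda^{-8}$ with a Gaussian $\*A$, and $n^9\lambda^{-6}$ with the fast transform suggested there.

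\section{Limits on Reducing Effective Network Width}\label{sec:lower}
The attainable outputs $u(\*B)$ lie in finitely many subspaces of dimension at most $k\ell$. So $k\ell\ge n$ is needed to fit generic labels, and Theorem~\ref{thm:main} is nearly optimal when $1/\lambda$ is polylogarithmic. We now show that the factor $\lambda^{-3}$ is needed for smaller $\lambda$, down to about $1/n$.

Let $n$ be even, $d\ge n$ and $0<\theta\le\frac12$. For $i\le n/2$ put $x_i(s)=e_{2i-1}\cos s+e_{2i}\sin s$. The inputs are the points $x_i(\theta)$, with label $1$, and the points $x_i(-\theta)$, with label $-1$. The matrix $\*C$ is now random again. With $z_i(s)=\*Cx_i(s)$, define
\[
\Psi(w)=\sum_{i\le n/2}\big[\sigma(\ip w{z_i(\theta)})-\sigma(\ip w{z_i(-\theta)})\big].
\]
Then $\ip y{u(\*B)}=m^{-1/2}\sum_rv_r\Psi(\*B^Tg_r/\sqrt k)$. The next lemma limits how much one neuron can change this sum.

\begin{lemma}\label{lem:holder}
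Let $\ell\ge\log n$. With probability at least $0.99$ over $\*C$, all $w,w'\in\R^\ell$ satisfy $\Psi(w)^2\lesssim\theta^2\ell^3n\|w\|^2$ and
\[
(\Psi(w')-\Psi(w))^2\lesssim\theta^2\ell^3\big(n\|w'-w\|^2+n\|w\|\|w'-w\|+\|w\|^2\big).
\]
\end{lemma}
\begin{proof}
Let $\dot z_i(s)$ be the derivative of $z_i(s)$, and let $V_s(w)=\sum_i\ind{\ip w{z_i(s)}\ge0}\dot z_i(s)$. Then $\Psi(w)=\int_{-\theta}^\theta\ip w{V_s(w)}\,ds$. Let $\Gamma_s$ be the least number such that all nonzero $w,w'$ satisfy
\[
\|V_s(w)\|^2\le\Gamma_sn,\qquad\|V_s(w')-V_s(w)\|^2\le\Gamma_s\big(n\angle(w,w')+1\big).
\]
We claim that $\E\Gamma_s\lesssim\ell^3$. For fixed $s$ the $n$ vectors $z_i(s),\dot z_i(s)$ are i.i.d.\ $\cN(0,\*I/\ell)$, being the images under $\*C$ of orthonormal vectors.

We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. If a class of sets has at most $S$ traces on any $2p$ points, then with probability at least $1-4e^{-t}$, every set $E$ of the class contains at most $2p\Pr(E)+4(\log S+t)$ of $p$ i.i.d.\ points. Apply it with $p=n/2$ to symmetric differences of two halfspaces through the origin. Such a set has probability $\angle(w,w')/\pi$, and $S\le(n+1)^{2\ell}$ by (F4). So the indicators in $V_s(w)$ and $V_s(w')$ differ for $O(n\angle(w,w')+\ell^2+t)$ indices.

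Now condition on the $z_i(s)$. By (F4) there are $n^{O(\ell)}$ distinct signed sums of the $\dot z_i(s)$ of the form $V_s(w)$ or $V_s(w')-V_s(w)$. A sum with $j$ terms has law $\cN(0,j\*I/\ell)$. By (F1), with probability at least $1-2e^{-t}$ each of them has squared norm $O(j(\ell^2+t)/\ell)$. Hence $\Gamma_s\lesssim(\ell^2+t)^2/\ell$ except with probability $6e^{-t}$, which proves the claim.

By Markov's inequality, $\int_{-\theta}^\theta\Gamma_s\,ds\lesssim\theta\ell^3$ with probability at least $0.99$. The first bound follows by Cauchy--Schwarz. For the second, write
\[
\ip{w'}{V_s(w')}-\ip w{V_s(w)}=\ip{w'-w}{V_s(w')}+\ip w{V_s(w')-V_s(w)}
\]
and use also $\angle(w,w')\le\pi\|w'-w\|/\|w\|$. Zero vectors are covered by continuity.
\end{proof}

\begin{theorem}\label{thm:lower}
For the data above, suppose that
\[
\ell\ge K\log n,\qquad\frac1n\le\theta\le\frac c{\ell^6},\qquad\min\{k,m\}\le\frac{c\,n}{\ell^{12}\theta^3}.
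\]
Then with probability at least $0.9$ the following hold.
\begin{enumerate}
\item[(i)] $\theta/\sqrt{\log n}\lesssim\lambda\lesssim\theta$.
\item[(ii)] Every $\*B$ with $\|\*B-\*B(0)\|_F^2\le\ell n/\theta$ has $\|u(\*B)-y\|^2\ge n/4$.
\item[(iii)] There is no $\eta>0$ for which both \eqref{eq:rate} and \eqref{eq:descent} hold for all $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use seven events, each of which fails with probability at most $0.01$. The first two are those of Theorem~\ref{thm:jl} and Lemma~\ref{lem:holder}. Since $\Delta=\sin2\theta$, Theorem~\ref{thm:jl} gives the lower bound in (i). It also gives $\angle(z_1(\theta),z_1(-\theta))\lesssim\theta$, and Lemma~\ref{lem:sep} gives the upper bound.

Let $\mu=\min\{k,m\}$, $R^2=\ell n/\theta$, $w_r(\*B)=\*B^Tg_r/\sqrt k$ and $w_r^0=w_r(\*B(0))$. The next two events, given by (F1) and Markov's inequality, are $\|\*A\|^2/m\lesssim1/\mu$ and $\frac1m\sum_r\|w_r^0\|^2\lesssim\ell$. Condition on everything except $v$, and define $\xi(\*B)\in\R^m$ by $\xi_r(\*B)=(\Psi(w_r(\*B))-\Psi(w_r^0))/\sqrt m$. Then $\ip y{u(\*B)-u(0)}=\ip v{\xi(\*B)}$.

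In the ball $\|\*B-\*B(0)\|_F\le R$ we have $\frac1m\sum_r\|w_r(\*B)-w_r^0\|^2\lesssim R^2/\mu$. Lemma~\ref{lem:holder} and Cauchy--Schwarz give
\[
\|\xi(\*B)\|^2\lesssim R_*^2:=\theta^2\ell^3\Big(\frac{nR^2}\mu+nR\sqrt{\frac\ell\mu}+\ell\Big).
\]
The function $\Psi$ is $2n$-Lipschitz, so $\xi$ is $O(n/\sqrt\mu)$-Lipschitz. Moreover $nR/\sqrt\mu\le\sqrt nR_*/\theta\le n^{3/2}R_*$. By (F5), the image of the ball under $\xi$ has $\omega$-covering number at most $(1+O(n^{3/2}R_*/\omega))^{k\ell}$. This image contains $0$, so Dudley's entropy inequality \cite[Section 8.1]{vershynin} gives
\[
\E_v\sup_{\*B}|\ip v{\xi(\*B)}|\lesssim\int_0^{O(R_*)}\sqrt{k\ell\log\big(1+O(n^{3/2}R_*/\omega)\big)}\,d\omega\lesssim R_*\sqrt{k\ell\log n}.
\]
The supremum is also $O(R_*\sqrt m)$ by Cauchy--Schwarz. By Markov's inequality it is $O(\ell\sqrt\mu R_*)$ on a fifth event. On this event
\[
\sup_{\*B}\frac{\ip y{u(\*B)-u(0)}^2}{n^2}\lesssim\ell^6\Big(\theta+\sqrt{\frac{\theta^3\mu}n}+\frac{\theta^2\mu}{n^2}\Big)\lesssim\sqrt c ,
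\]
where we used $\theta^2\mu/n^2\le\theta^3\mu/n\le c\ell^{-12}$. Also $\E_v\ip y{u(0)}^2=\frac1m\sum_r\Psi(w_r^0)^2\lesssim\theta^2\ell^4n\le c^2n$. For small $c$, on a sixth event, we get $\ip y{u(\*B)}\le n/2$ throughout the ball. Since $\|y\|^2=n$, this gives $\|y-u(\*B)\|\ge\ip y{y-u(\*B)}/\sqrt n\ge\sqrt n/2$, which is (ii).

Finally $\E u_i(0)^2=\frac12$, so $\|u(0)-y\|^2\lesssim n$ on a seventh event. Suppose that \eqref{eq:rate} and \eqref{eq:descent} hold for some $\eta$. Since $u(0)\ne y$, the case $t=1$ of \eqref{eq:rate} forces $\eta\le2/\lambda$. By \eqref{eq:rate} there is then a $T$ with $\eta T\lesssim1/\lambda$ and $\|u(T)-y\|^2<n/4$. By Cauchy--Schwarz and \eqref{eq:descent},
\[
\|\*B(T)-\*B(0)\|_F^2\le\eta T\sum_{t<T}\eta\|\nabla\Phi(\*B(t))\|_F^2\le4\eta T\,\Phi(\*B(0))\lesssim\frac n\lambda\lesssim\frac{n\sqrt{\log n}}\theta .
\]
For large $K$ this puts $\*B(T)$ in the ball of (ii), a contradiction.
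\end{proof}

The obstruction comes from the standard initialization. If one may cancel the initial output and enlarge the initial scale, as \cite{MOSW} in effect do, the factor $\lambda^{-3}$ disappears. The following statement combines the lazy training device of Chizat et al.\ \cite{chizat} with \eqref{eq:embed}. It uses a larger scale than \cite{MOSW}.

\begin{proposition}\label{prop:lazy}
Let $\*C$ and $L$ be as in Section~\ref{sec:width}, and let $y\neq0$. Multiply $\*B(0)$ by $\beta\ge Kmn\|y\|/(\delta\sqrt\lambda)$, and replace the output by $u(\*B)-u(\*B(0))$. In place of \eqref{eq:size}, assume $k\ge K(n+L^3)$ and $m\ge K\frac n\lambda\log\frac n\delta$. Then for $0<\eta\le c/(nL)$, inequality \eqref{eq:rate} holds for all $t$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Each of the six probabilistic estimates below is taken with failure probability $\delta/6$. By (F1), the singular values of $\*M_0=\*B(0)/(\beta\sqrt k)$ are within $1/(100\ell)$ of $1$. Condition on $\*M_0$ and put $w_r=\*M_0^Tg_r$. Comparing densities as in Lemma~\ref{lem:move}, now from below, gives $\E\|f_a(w_r)\|^2\ge0.9\lambda\|a\|^2$.

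The matrix Chernoff bound \cite{tropp} says that an average of $m$ i.i.d.\ positive semidefinite $n\times n$ matrices, of norm at most $h$ and with mean $\succeq\alpha\*I$, is $\succeq(1-s)\alpha\*I$ except with probability $ne^{-s^2\alpha m/(2h)}$. With $h=4n$ it gives $\frac1m\sum_r\|f_a(w_r)\|^2\ge0.8\lambda\|a\|^2$ for all $a$.

Let $\*O$ be the polar factor of $\*M_0$ and $\*J_0=\*J(\*B(0))$. Each $w_r$ is a function of $\*O^Tg_r$, so the proof of \eqref{eq:embed} applies to $\*J_0$ and yields $\*J_0\*J_0^T\succeq\frac\lambda2\*I$. The squared norm of a row of $\*J_0$ is at most four times an average of $k$ squared $1$-subgaussian variables. By Jensen's inequality it is subexponential, so $\|\*J_0\|^2\lesssim nL$ and $\eta\|\*J_0\|^2\le1$.

Gradient descent on the linear model $\*J_0(\*B-\*B(0))$ therefore satisfies \eqref{eq:rate}. Its displacement $\*J_0^+(\*I-(\*I-\eta\*J_0\*J_0^T)^t)y$ has norm at most $\sqrt{2/\lambda}\,\|y\|$. All rows of $\*A$ have norm $O(1)$ by (F1), and all $mn$ initial preactivations have absolute value $\gtrsim\beta\delta/(mn)$ by Gaussian anticoncentration. By the choice of $\beta$, no activation changes within this displacement. So the network and the linear model have the same iterates.
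\end{proof}

\section{Conclusion}
With standard Gaussian initialization, the factorized network of \cite{AS} trains at the NTK rate on arbitrary data with $\tilde O(n/\lambda^3)$ trainable parameters. For $\lambda\ge1/n$ this count is optimal up to logarithmic factors, whose exponents we have not tried to optimize. The lower bound concerns trajectories that satisfy both \eqref{eq:rate} and \eqref{eq:descent}, and it does not exclude slower convergence with a smaller core. The optimal width remains open: our results place it between $n/\lambda^3$ and $n^2/\lambda^4$. It is also open whether the analysis extends to a fast JL transform in place of the Gaussian $\*A$.

\begin{thebibliography}{99}
\bibitem{AS} N. Ailon and S. Shit. Efficient NTK using dimensionality reduction. arXiv:2210.04807, 2022.
\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. \emph{ICML}, 2019.
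\bibitem{BRS} L. Becchetti, M. Russo and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
\bibitem{BAM} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.
\bibitem{cheng} A. Cheng, A. Eslamian, J. Cheng, M. Zargham and Q. Cheng. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597, 2026.
\bibitem{chizat} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{daniely} A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. \emph{NeurIPS}, 2020.
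\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{du} S. S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{larsen} B. W. Larsen, S. Fort, N. Becker and S. Ganguli. How many degrees of freedom do we need to train deep networks: a loss landscape perspective. \emph{ICLR}, 2022.
\bibitem{li} C. Li, H. Farkhoor, R. Liu and J. Yosinski. Measuring the intrinsic dimension of objective landscapes. \emph{ICLR}, 2018.
\bibitem{MOSW} A. Munteanu, S. Omlor, Z. Song and D. P. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. \emph{ICML}, 2022.
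\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}, Chapter 11. Cambridge University Press, 2014.
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. \emph{IEEE Journal on Selected Areas in Information Theory}, 1(1):84--105, 2020.
\bibitem{song26} Z. Song. Preprint on the smallest eigenvalue of ReLU NTK Gram matrices, 2026. Discussed in \cite[Remark 4.7]{BRS}.
\bibitem{SY} Z. Song and X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593, 2019.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
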